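\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tO}{\tilde O}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{The Optimal Number of Tests for Few-Stage Group Testing in Arbitrary Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Few-Stage Group Testing in Arbitrary Hypergraphs}
\institute{}
\maketitle

\begin{abstract}
We consider group testing when the contaminated set is one of at most $m$ given hyperedges, each of size at most $d$. De Bonis gave a three-stage algorithm with $O(\sqrt d\log m+d)$ tests, and later an algorithm with $O(d^{1/s}\log m+d)$ tests for any constant number $s$ of stages. For $s\ge2$, the known lower bound is only $\Omega(\log m+d)$. We determine the worst-case cost of deterministic $s$-stage algorithms, including the leading constant. For every fixed $s\ge2$, if $d\to\infty$ and $\ln m/d^{1-1/s}\to\infty$, then
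$$(1+o(1))\,\frac{d^{1/s}\ln m}{\ln^2 2}$$
tests are necessary and sufficient. For uniform hypergraphs, the same holds with $d^{1/s}$ replaced by $(d/2)^{1/s}$. If every hyperedge has at least $p$ vertices outside every other one, it holds with $(d/p)^{1/s}$, provided that $p$, $d/p$ and $(d/p)^{1/s}\ln m/d$ tend to infinity. The lower bounds rest on a sharp inequality for binary codes. When $d$ and $t/d$ are large, in every sufficiently large code of length $t$ a random codeword is covered by $d$ random others with probability at least $\exp(-(\ln^22+o(1))t/d)$.
\end{abstract}

\section{Introduction}
In group testing \cite{dor}, one has to identify an unknown set of defective elements by asking whether chosen pools contain a defective. In the classical problem, any set of at most $d$ elements may be the defective one. In the hypergraph version, introduced by Gonen, Langberg and Sprintson \cite{gls}, the defective set is known to belong to a given family $E$ of at most $m$ sets of size at most $d$. An $s$-stage algorithm performs its tests in $s$ batches, and each batch may depend on the responses to the earlier ones. Classically, two stages attain the information theoretic bound up to a constant factor \cite{dgv}. The present paper determines what a fixed number of stages can achieve in hypergraphs.

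\smallskip
\par\noindent{\bf Related work and our contribution.}
The authors of \cite{gls} proved that $O(d\log m)$ non-adaptive tests suffice, and that $\Omega(d\log m/\log d)$ may be necessary. For algorithms with any number of stages they proved the lower bound $\Omega(\log m+d)$. Vorobyev \cite{vor} matched the latter with a fully adaptive algorithm, and stated the non-adaptive upper bound $(1+o(1))d\ln m/\ln^22$.

De Bonis \cite{db1} introduced selectors for hypergraphs. She used them to obtain $O(\frac dp\log m)$ non-adaptive tests when $|e'\setminus e|\ge p$ for all distinct hyperedges, a trivial two-stage algorithm, and a three-stage algorithm with $O(\sqrt d\log m+d)$ tests for every hypergraph. In \cite{db2} she improved the last result to $O(d^{1/s}\log m+d)$ tests in $s$ stages, for constant $s$. To our knowledge, no lower bound beyond $\Omega(\log m+d)$ has been published for $s\ge2$. It was thus open whether the factor $\sqrt d$ of \cite{db1} could be removed altogether.

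We show that, for fixed $s\ge2$, the worst-case number of tests of deterministic $s$-stage algorithms is
\begin{equation}\label{eq:main}
(1+o(1))\Big(\frac d\psi\Big)^{1/s}\frac{\ln m}{\ln^22},
\end{equation}
provided that $d/\psi\to\infty$ and that this quantity is much larger than $d$. Here $\psi=1$ for arbitrary hypergraphs and $\psi=2$ for $d$-uniform hypergraphs. Under the above condition of \cite{db1} on set differences, $\psi=p$ if $p\to\infty$; for bounded $p$ we determine the order of growth but not the constant. For arbitrary hypergraphs it follows that the optimum is $\Theta(d^{1/s}\log m+d)$ for all $m>d$. Hence the three-stage bound of \cite{db1} can be improved to about $2.08\,d^{1/3}\ln m$ and no further, while $\sqrt d\log m$ is the true price of two stages. Both halves of (\ref{eq:main}) are new. The hard hypergraphs and the pools are obtained by the probabilistic method.

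The main tool is Theorem~\ref{thm:cover}, which bounds from below the probability that a random codeword is covered by $d$ random others. The problem of minimizing this probability, with repetitions allowed, goes back to Alon, Gilboa and Gueron \cite{agg}. Hunter, Milojevi\'c, Sudakov and Tomon \cite{hmst} proved the bound $2^{-O(t/d)}$ for length $t$. We need the exact constant in the exponent, and we must exclude the event that a codeword covers itself. The constant $\ln^22$ is familiar from constant weight random codes \cite{drr} and from lower bounds in probabilistic group testing \cite{mt,cghl}. Those lower bounds apply the FKG inequality to independently infected elements. That method does not control the number of covering codewords once $t$ is much larger than $d^2$, a range that we need, so we use an entropy argument.

Our algorithm keeps two ideas of \cite{db1,db2}. It tests the vertices of surviving hyperedges individually, and it takes a union bound over tuples of surviving hyperedges. What is new is that it tracks the number of candidates at every distance from the tested vertices, and chooses the density of the next stage accordingly.

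\section{Notations and terminology}
We write $[n]=\{1,\dots,n\}$, $L=\ln m$ and $\kappa=\ln^22$. Algorithms are deterministic and must always identify the defective hyperedge. We denote by $T_s$ the least $T$ such that every hypergraph of the class under consideration, with at most $m$ hyperedges of size at most $d$, admits an $s$-stage algorithm with at most $T$ tests. The classes, and their parameters $\psi$, are:
\begin{itemize}
\item[(a)] all hypergraphs, with $\psi=1$;
\item[(b)] $d$-uniform hypergraphs, with $\psi=2$;
\item[(c)] hypergraphs with $|e'\setminus e|\ge p$ for all distinct $e,e'\in E$, with $\psi=p\ge1$.
\end{itemize}
In Sections \ref{sec:lower} and \ref{sec:upper} we assume that
\begin{equation}\label{eq:regime}
s\ge2\text{ is fixed},\qquad d/\psi\to\infty,\qquad (d/\psi)^{1/s}L/d\to\infty .
\end{equation}
This implies $L/\sqrt d\to\infty$, and so $d=m^{o(1)}$.

A stage with $t$ tests is a {\em code of length $t$}. It assigns to each vertex $v$ the {\em column} $x_v\subseteq[t]$ of the tests containing $v$.

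\begin{definition}
A set $S$ of vertices {\em hides} a vertex $v$ in a given code if $v\notin S$ and $x_v\subseteq\bigcup_{u\in S}x_u$.
\end{definition}
Adding hidden vertices to a defective set does not change the responses.

Entropy $H$, mutual information $I$ and relative entropy $\KL$ are in nats, and $h$ is the binary entropy function. All random variables take finitely many values. For distributions $P,Q$, a function $F$ and an event $\mathcal E$, we use the standard inequalities
\begin{equation}\label{eq:dv}
\Ex_QF\le \KL(Q\|P)+\ln\Ex_P\ee^F,\qquad \ln\frac1{P(\mathcal E)}\le\frac{\KL(Q\|P)+\ln2}{Q(\mathcal E)}.
\end{equation}
Sets are identified with their indicator vectors. Products, logarithms and minima ($\wedge$) of vectors are taken coordinatewise.

\section{Lower bound on the probability of hiding a vertex}

\begin{theorem}\label{thm:cover}
For every $\varepsilon>0$ there is $d_0$ with the following property. Let $d\ge d_0$, $t\ge d_0d$ and $n\ge d^7\ee^{\varepsilon t/d}$, and consider any code of length $t$ on $[n]$. If $S$ is a uniformly random $d$-subset of $[n]$ and $v$ is uniform in $[n]\setminus S$, then $S$ hides $v$ with probability at least $\exp(-(\kappa+\varepsilon)t/d)$.
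\end{theorem}

We will bias the choice of the $d$ columns towards covering $x_v$, and bound the relative entropy of the bias. Section~\ref{sec:fixed} does this for a fixed target, and Section~\ref{sec:avg} averages over $v$.

Throughout, $d$ is large, $M=\exp\sqrt{\ln d}$, and $\tO$ hides a factor $M^{O(1)}=d^{o(1)}$. Let $g(\beta)=(1+\beta)\ln(1+\beta)-\beta\ln\beta$ for $\beta\ge0$. We have
\begin{equation}\label{eq:g}
g(\beta)\le2\ln2\,\sqrt\beta,\qquad g(\beta')\le\ln(1+\beta)+\beta'\ln(1+1/\beta).
\end{equation}
The first inequality is the known bound $h(a)\le2\ln2\sqrt{a(1-a)}$ (see \cite{top}) at $a=\beta/(1+\beta)$. The second is the tangent line to the concave function $g$, with equality at $\beta'=\beta$. Moreover, $g$ is concave as a function of $y=\ln(1+\beta)$, because its derivative in $y$, namely $(1+\beta)\ln(1+1/\beta)$, is decreasing. For a vector $\beta$ we put $G(\beta)=\sum_jg(\beta_j)$.

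\subsection{Covering a fixed set}\label{sec:fixed}
Let $x$ be a nonempty finite set, let $\mu$ be a distribution on its subsets, and put $f(S)=\ln\mu\{X:X\supseteq S\}$. In this subsection we assume that
\begin{equation}\label{eq:lip}
f(S\cup\{j\})\ge f(S)-M\qquad\text{for all $S\subseteq x$ and $j\in x$.}
\end{equation}
Let $W_b$ be the random set that contains each $j\in x$ independently with probability $b_j$. For $\beta\in[0,M]^x$, $U\subseteq x$ and $r\ge0$ define
\begin{align*}
\Psi(\beta)&=\max_{a\in[0,M^2/d]^x}\Big\{\Ex f(W_{a\beta})+\sum_ja_j\beta_j\ln(\ee/a_j)\Big\},\\
C_r(U)&=\max_{\beta\in[0,M]^U}\big\{G(\beta)-r\Psi(\beta)\big\},
\end{align*}
where vectors on $U$ are extended by zeros. Note that $C_0(U)=g(M)|U|$. The following bound, and its proof by induction on $r$, are in the spirit of the capacity method of Gurvits \cite{gur}.

\begin{proposition}\label{prop:cap}
For every integer $0\le r\le d$ there is a joint distribution $Q$ of $X_1,\dots,X_r\subseteq x$ such that
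$$\KL(Q\|\mu^r)+g(M)\,\Ex_Q\Big|x\setminus\bigcup_iX_i\Big|\le C_r(x)+\tO(|x|d^{-1/16}).$$
\end{proposition}

We first prove a version of the pinning lemma \cite{mon,rt}. Let $\xi$ be a random vector in $[0,\infty)^x$ and let $\tau,J>0$. We say that $Z$ is {\em $(\tau,J)$-stable for $\xi$} if every $Z'$ jointly distributed with $(\xi,Z)$ satisfies
$$\Ex\big\|\tau\wedge\Ex[\xi\mid Z,Z']-\tau\wedge\Ex[\xi\mid Z]\big\|_1\le\tau|x|\sqrt{I(\xi;Z'\mid Z)/J}.$$

\begin{lemma}\label{lem:pin}
There is a $(\tau,J)$-stable $Z$ with $I(\xi;Z)\le J$.
\end{lemma}
\begin{proof}
Let $\phi(\theta)=(\tau-\tau\wedge\theta)^2$, and choose $Z$ to maximize
$$\Ex\sum_j\phi(\Ex[\xi_j\mid Z])-\frac{\tau^2|x|}{J}I(\xi;Z).$$
This is the average of a continuous function of the posterior distribution of $\xi$, so the maximum exists by Carath\'eodory's theorem. Comparing with a constant $Z$ gives $I(\xi;Z)\le J$. Now compare with $(Z,Z')$, using
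$$\phi(\theta')\ge\phi(\theta)+\phi'(\theta)(\theta'-\theta)+(\tau\wedge\theta'-\tau\wedge\theta)^2.$$
The linear term has mean zero. Hence the expected squared Euclidean distance between the two truncated vectors is at most $\tau^2|x|\,I(\xi;Z'\mid Z)/J$, and the Cauchy--Schwarz inequality concludes the proof. \qed
\end{proof}

Put $\tau=M^4/d$, $J_1=|x|d^{-5/4}$ and $J_2=|x|d^{-1/2}$. A {\em move} is a random pair $(X,Z)$, where $X\subseteq x$ has some distribution $\nu$ and $Z$ is $(\tau,J_1)$-stable for $X$. Its {\em cost} is $\KL(\nu\|\mu)$. Its {\em rate} is $c=\Ex[\tau\wedge\theta]$, where $\theta=\Ex[X\mid Z]$. Thus $c_j\le\Pr(j\in X)$.

\begin{lemma}\label{lem:move}
For every $\beta\in[0,M]^x$ there is a move such that, with $y=\ln(1+\beta)$,
$$\langle c,y\rangle-\KL(\nu\|\mu)\ge\Psi(\beta)-\tO(|x|d^{-5/4}).$$
\end{lemma}
\begin{proof}
Let $a$ attain $\Psi(\beta)$, and put $b=a\beta$ and $W=W_b$. Draw $X$ from $\mu$ conditioned on $X\supseteq W$. Then generate $Z$ from $X$ alone by Lemma~\ref{lem:pin}, so that $I(X;Z)\le J_1$. We have $\KL(\nu\|\mu)=-\Ex f(W)-I(W;X)$. Since the $W_j$ are independent,
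$$I(W;X)=I(W;X,Z)\ge\sum_j\big(H(W_j)-H(W_j\mid X_j,Z)\big),$$
and $H(W_j)\ge b_j\ln(\ee/b_j)-b_j^2$.

Fix $j$ with $b_j>0$, and let $B_j$ be the event $\theta_j>\tau$. We bound $H(W_j\mid X_j,Z)$ by the logarithmic loss of a predictor. If $X_j=0$, then $W_j=0$. If $X_j=1$, we predict $W_j=1$ with odds $\beta_j/d$ on $B_j$, and with odds $\beta_j$ otherwise. Therefore
$$H(W_j\mid X_j,Z)\le y_j\Ex[\theta_j1_{\bar B_j}]+\frac{\beta_j}{d}\Pr(B_j)-b_j\ln\beta_j+\Pr(W_j=1,B_j)\ln d.$$
By (\ref{eq:dv}), $\Pr(W_j=1,B_j)\le I(W_j;Z)+2b_j\Pr(B_j)$. Moreover, $\beta_j/d+2b_j\ln d\le M^3\beta_j/d\le\tau y_j$. It follows that
$$H(W_j\mid X_j,Z)\le c_jy_j-b_j\ln\beta_j+I(W_j;Z)\ln d,$$
which is also true when $b_j=0$. Finally, $\sum_jI(W_j;Z)\le I(W;Z)\le J_1$ and $\sum_jb_j^2=\tO(|x|d^{-2})$. Summing over $j$ gives the claim. \qed
\end{proof}

\begin{lemma}\label{lem:smooth}
For every random vector $\beta'\in[0,M]^x$ there is $Z'$ with $I(\beta';Z')\le J_2$ such that $\beta=\Ex[\beta'\mid Z']$ satisfies $\Ex\Psi(\beta')\ge\Ex\Psi(\beta)-\tO(|x|d^{-5/4})$.
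\end{lemma}
\begin{proof}
Take an $(M,J_2)$-stable $Z'$ from Lemma~\ref{lem:pin}, and let $a=a(Z')$ attain $\Psi(\beta)$. Given $(\beta',Z')$, let $W'=W_{a\beta'}$. We use the same $a$ to bound $\Psi(\beta')$ from below. The sum in the definition of $\Psi$ is linear in $\beta'$, so it suffices to compare $\Ex f(W')$ with $\Ex f(W_{a\beta})$.

Given $Z'$, couple $W'$ with $W=W_{a\beta}$ optimally, one coordinate at a time, as in \cite{mar}. By Jensen's inequality,
$$\Ex|W\triangle W'|=\sum_j\Ex\,a_j\big|\Ex[\beta'_j\mid Z',W'_{<j}]-\beta_j\big|\le\frac{M^2}d\,\Ex\big\|\Ex[\beta'\mid Z',W']-\beta\big\|_1.$$
We have $I(\beta';W'\mid Z')\le H(W')\le|x|h(M^3/d)=\tO(|x|/d)$. Stability thus gives $\Ex|W\triangle W'|=\tO(|x|d^{-5/4})$. Since $f$ is decreasing and satisfies (\ref{eq:lip}), the lemma follows. \qed
\end{proof}

\begin{lemma}\label{lem:round}
Let $U\subseteq x$, $1\le N\le r\le d$ and $N\le d^{15/16}$. There is a distribution $\nu$ such that, if $X_1,\dots,X_N$ are independent with distribution $\nu$ and $Y=\bigcup_iX_i$, then
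$$N\,\KL(\nu\|\mu)+\Ex\,C_{r-N}(U\setminus Y)\le C_r(U)+\tO(|x|d^{-1/8}).$$
\end{lemma}
\begin{proof}
Consider the pairs $(c,\delta)$ such that some move has rate $c$ and cost at most $\delta$. They form a convex set. Indeed, we can choose between two moves at random and record the choice in $Z$; stability is preserved because the square root is concave.

The function $r(\langle c,y\rangle-\delta)-G(\ee^y-1)$ is affine in $(c,\delta)$, and it is convex and continuous in $y$ on the compact set $[0,\ln(1+M)]^U$. By Lemma~\ref{lem:move} and the minimax theorem \cite{sion}, there is a single move such that
\begin{equation}\label{eq:minimax}
r\big(\langle c,y\rangle-\KL(\nu\|\mu)\big)\ge G(\beta)-C_r(U)-\tO(|x|d^{-1/4})
\end{equation}
for all $\beta\in[0,M]^U$, where $y=\ln(1+\beta)$.

Let $(X_i,Z_i)$, $i\in[N]$, be independent copies of this move. Let $\beta'$ be a function of $Y$ that attains $C_{r-N}(U\setminus Y)$. Generate $Z'$ from $\beta'$ alone by Lemma~\ref{lem:smooth}, and put $\beta=\Ex[\beta'\mid Z']$ and $y=\ln(1+\beta)$. Since $\beta'$ vanishes on $Y$, (\ref{eq:g}) gives
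$$g(\beta'_j)\le y_j(1-Y_j)+\beta'_j\ln(1+1/\beta_j),$$
where the last term is $0$ if $\beta_j=0$. Taking expectations, we get
\begin{equation}\label{eq:drop}
\Ex\,G(\beta')\le\Ex\,G(\beta)-\Ex\langle y,Y\rangle .
\end{equation}

To estimate the last term, put $\theta_i=\Ex[X_i\mid Z_i]$ and $\theta'_i=\Ex[X_i\mid Z_i,Z',X_{<i}]$. Assigning each element of $Y$ to the first $X_i$ that contains it, we obtain
$$\Ex\langle y,Y\rangle\ge\sum_i\Ex\langle y,\tau\wedge\theta'_i\rangle-N\tau\,\Ex\langle y,Y\rangle .$$
Since $Z_i$ is generated from $X_i$ alone and the $X_i$ are independent,
$$\sum_iI(X_i;Z',X_{<i}\mid Z_i)\le\sum_iI(X_i;Z'\mid X_{<i})=I(\beta';Z')\le J_2 .$$
By stability and the Cauchy--Schwarz inequality,
$$\sum_i\Ex\|\tau\wedge\theta'_i-\tau\wedge\theta_i\|_1\le\tau|x|\sqrt{NJ_2/J_1}=\tO(|x|d^{-1/8}).$$
By independence, $\Ex\|\sum_i\tau\wedge\theta_i-Nc\|_1\le\tau|x|\sqrt N$. As $c_j\le\tau$, $y_j=\tO(1)$ and $(N\tau)^2=\tO(d^{-1/8})$, we conclude that $\Ex\langle y,Y\rangle\ge N\Ex\langle c,y\rangle-\tO(|x|d^{-1/8})$.

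Together with (\ref{eq:drop}) and Lemma~\ref{lem:smooth}, this yields
$$\Ex\,C_{r-N}(U\setminus Y)\le\Ex\big[G(\beta)-N\langle c,y\rangle-(r-N)\Psi(\beta)\big]+\tO(|x|d^{-1/8}).$$
Now apply (\ref{eq:minimax}) multiplied by $N/r$, and the inequality $r\Psi(\beta)\ge G(\beta)-C_r(U)$ multiplied by $(r-N)/r$. The terms $G(\beta)$ cancel, and the lemma follows. \qed
\end{proof}

Proposition~\ref{prop:cap} follows by applying Lemma~\ref{lem:round} $O(d^{1/16})$ times, each time to the set that is still uncovered, and using the chain rule for relative entropy.

\subsection{Proof of Theorem \ref{thm:cover}}\label{sec:avg}
Put $w=t/d$. We fix $\varepsilon$ and let $d$ and $w$ tend to infinity. Let $v$ be uniform, and let $v_1,\dots,v_d$ be independent and uniform among the other vertices. The set $\{v_1,\dots,v_d\}$ can be extended to a uniform $d$-set avoiding $v$. So it suffices to prove that it hides $v$ with probability at least $\exp(-(\kappa+o(1))w)$.

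\smallskip\noindent{\em Removing rare subsets.} This step is the own-subset argument of \cite{eff}. Let $\ell=\lceil w/\sqrt d\rceil$ and $\rho=d^{-2\ell-2}$. The hypothesis on $n$ gives $\rho n\ge d^2$, and $[t]$ has at most $(\ee t/\ell)^\ell\le d^{2\ell}$ subsets of size at most $\ell$. As long as one of these subsets lies in at least one but fewer than $\rho n$ remaining columns, delete those columns. At most $n/d^2$ columns are deleted, so with probability at least $1/2$ none of $v,v_1,\dots,v_d$ is deleted. We condition on this event and ignore the deleted columns.

Let $\varphi(S)$ be the fraction of columns that contain $S$. If $S\subseteq x_v$ and $|S|\le\ell$, then $\varphi(S)\ge\rho$ and at least $d^2$ columns contain $S$. Hence
\begin{equation}\label{eq:self}
\Pr(S\subseteq x_{v_i}\mid v)\ge(1-d^{-2})\varphi(S).
\end{equation}

\smallskip\noindent{\em The targets.} Call $j\in[t]$ {\em light} if $\varphi(\{j\})\le\ln^3d/d$. The expected number of light elements of $x_v$ is at most $w\ln^3d$. Let $x(v)$ be the set of these elements if there are at most $Mw$ of them. Otherwise, which happens with probability $o(1)$, put $x(v)=\emptyset$.

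To obtain (\ref{eq:lip}) we add noise. Let $X_i$ be the union of $x_{v_i}\cap x(v)$ with a random set that contains each element of $x(v)$ independently with probability $\ee^{-M}$. Let $P$ be the resulting joint distribution of the vertices and the noise. Given $v$, the distribution $\mu_v$ of $X_i$ satisfies (\ref{eq:lip}). We write $f_v$ and $\Psi_v$ for the corresponding functions.

\begin{lemma}\label{lem:sid}
Let $\beta\in[0,M]^{x(v)}$ be jointly distributed with the uniform vertex $v$. Put $z_j=\sqrt{\beta_j}$ if $\beta_j\ge1/M$ and $z_j=0$ otherwise, and let $\bar z_j=\Ex z_j$. Then
$$\Ex\Psi_v(\beta)\ge\sum_{j\in[t]}\bar z_j^{\,2}-\tO(wd^{-3/2}).$$
\end{lemma}
\begin{proof}
Take $a_j=\bar z_j/z_j$ if $z_j>0$, and $a_j=0$ otherwise. Since $x(v)$ is light, $a_j\le M\ln^3d/d\le M^2/d$. The vector $b=a\beta$ has $b_j=\bar z_jz_j$ and $\Ex b_j=\bar z_j^{\,2}$.

Let $W=W_b$. Given $W$, the vertex $v$ is confined to a fraction $\varphi(W)$ of the vertices, so $-\Ex\ln\varphi(W)\le I(W;v)\le I(W;v,\beta)$. The last quantity is at most the sum over $j$ of the expected relative entropy between coins of biases $b_j$ and $\Ex b_j$. By $\ln u\le u-1$, this gives
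$$-\Ex\ln\varphi(W)\le\sum_j\Ex\big[b_j\ln(1/a_j)+2b_j^2\big].$$
Consequently, $\Ex[\ln\varphi(W)+\sum_jb_j\ln(\ee/a_j)]\ge\sum_j\bar z_j^{\,2}-\tO(wd^{-2})$.

It remains to replace $\ln\varphi$ by $f_v$. If $|W|\le\ell$, then $f_v(W)\ge\ln\varphi(W)-2d^{-2}$ by (\ref{eq:self}). Otherwise $f_v(W)\ge-M|W|$, and
$$\Ex\big[|W|1_{|W|>\ell}\big]\le\frac{\Ex[|W|(|W|-1)]}\ell\le\frac{(M^4w/d)^2}{\ell}=\tO(wd^{-3/2}).$$
\qed
\end{proof}

Let $d'=\lfloor d/\ln d\rfloor$ and $r=d-3d'$. We define a distribution $Q$ of $v$ and the first $d-d'$ samples in three phases. The vertex $v$ remains uniform. Given $v$ and $X_i$, the vertex $v_i$ and its noise have the same conditional distribution as under $P$. Thus only the choice of the sets $X_i$ contributes to $\KL(Q\|P)$. We denote by $U$ the part of $x(v)$ that the sets $X_i$ have not yet covered.

\smallskip\noindent{\em Phase 1.} Choose $X_1,\dots,X_r$ by Proposition~\ref{prop:cap}. If $\beta$ attains $C_r(x(v))$, then (\ref{eq:g}) and Lemma~\ref{lem:sid} give
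$$\Ex\,C_r(x(v))\le\sum_{j\in[t]}\big(2\ln2\,\bar z_j-r\bar z_j^{\,2}\big)+g(1/M)\,w\ln^3d+o(w)\le\frac{\kappa t}r+o(w).$$
So this phase has relative entropy at most $(\kappa+o(1))w$. Since $g(M)\ge\ln M$, it leaves $\Ex|U|\le w/\sqrt{\ln d}$.

\smallskip\noindent{\em Phase 2.} Choose each of the next $d'$ sets by Lemma~\ref{lem:move}, with $\beta$ equal to $\beta_0=\ln^4d$ on the current $U$ and zero elsewhere. Let $u_i$ be the value of $\Ex|U|$ before the $i$-th of these steps, and let $\delta_i$ be the expected cost of that step. By Lemma~\ref{lem:sid} and the Cauchy--Schwarz inequality,
$$(u_i-u_{i+1})\ln(1+\beta_0)-\delta_i\ge\beta_0u_i^2/t-\tO(wd^{-5/4}).$$
Since $u_1\ln(1+\beta_0)=o(w)$, summation gives $\sum_i\delta_i+d'\beta_0u_{d'+1}^2/t=o(w)$. This phase therefore costs $o(w)$ and leaves $\Ex|U|=o(w/\ln^{3/2}d)$.

\smallskip\noindent{\em Phase 3.} Choose the next $d'$ vertices without bias. The expected number of non-light elements that their columns miss is at most $t\exp(-\Omega(\ln^2d))=o(w/\ln^{3/2}d)$.

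\smallskip
In total, $\KL(Q\|P)\le(\kappa+o(1))w$. Let $N$ count the noise elements in all the samples. Then $\ln\Ex_P\ee^{MN/2}\le dMw\ee^{-M/2}=o(w)$, and (\ref{eq:dv}) gives $\Ex_QN=O(w/M)$.

Let $\mathcal E$ be the event that at most $w/\ln^{3/2}d$ elements of $x_v$ lie outside the columns of $v_1,\dots,v_{d-d'}$. By the above estimates and Markov's inequality, $Q(\mathcal E)=1-o(1)$. By (\ref{eq:dv}), $P(\mathcal E)\ge\exp(-(\kappa+o(1))w)$.

On $\mathcal E$, split the uncovered elements into as few pieces of size at most $\ell$ as possible. There are at most $\sqrt d+1\le d'$ pieces, and we assign them to distinct samples among the last $d'$. By (\ref{eq:self}), each piece is contained in its column with probability at least $\rho/2\ge d^{-5\ell}$. So all pieces are covered with probability at least
$$\exp\big(-5(w/\ln^{3/2}d+\ell-1)\ln d\big)=\ee^{-o(w)}.$$
This completes the proof of Theorem~\ref{thm:cover}. \qed

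\section{Lower bound on the number of tests of $s$-stage algorithms}\label{sec:lower}
The hyperedges of our hard instances are unions of sets of geometrically decreasing sizes. In each stage, an adversary commits to one more of these sets and uses it to hide the smaller ones.

\begin{theorem}\label{thm:lower}
Assume (\ref{eq:regime}) and fix $0<\varepsilon<1$. There is a constant $B=B(s,\varepsilon)$ such that eventually
$$T_s\ge(1-\varepsilon)\Big(\frac d{\psi'}\Big)^{1/s}\frac{\ln m}{\ln^22},$$
where $\psi'=\psi$ for classes (a) and (b), and $\psi'=p+B$ for class (c).
\end{theorem}
\begin{proof}
Let $\eta>0$ be small in terms of $s$ and $\varepsilon$, and put $B=\lceil8/\eta\rceil$. Let
$$D=\lfloor(d/\psi')^{1/s}\rfloor-1,\qquad k_j=\psi'D^{s-j}\quad(0\le j\le s).$$
Then $D\to\infty$ and $\sum_jk_j\le d$. We construct a hypergraph on which every algorithm with at most $T=(1-\varepsilon/2)DL/\kappa$ tests fails.

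We may assume that an algorithm respects the budget $T$ whatever the responses are. Add $\lceil\eta T\rceil$ empty tests to each stage. The lengths of the stages then satisfy
\begin{equation}\label{eq:budget}
t_j\ge\eta T,\qquad t_1+\dots+t_s\le T':=(1+2s\eta)T\le DL/\kappa .
\end{equation}
For such lengths define
$$\pi_j=\exp\big(-(1+\eta)\kappa t_j/k_{j-1}\big),\qquad\rho_j=(\pi_1\cdots\pi_j)^{k_j},\qquad\rho_0=1.$$
We have $\pi_j\ge m^{-2/k_j}$. Hence $\pi_j=m^{-o(1)}$ for $j<s$, and $\pi_s\ge m^{-\eta/4}$ in class (c). Moreover,
\begin{equation}\label{eq:rho}
\ln\frac1{\rho_1\cdots\rho_s}\le\frac{(1+\eta)\kappa T'}{D-1}.
\end{equation}

\noindent{\em Good sets.} Let $V_0=[n]$ with $n=\lceil m^\eta\rceil$. Consider $V\subseteq V_0$ with $|V|\ge\sqrt n$, together with a code of length $t_j$. By (\ref{eq:regime}) and (\ref{eq:budget}), $t_j/k_{j-1}\to\infty$ and $t_j/k_{j-1}\le3L$. So Theorem~\ref{thm:cover} applies on $V$, with $k_{j-1}$ and $\eta/10$ in place of $d$ and $\varepsilon$. It shows that a random $k_{j-1}$-subset $S$ of $V$ hides on average at least a fraction $8\pi_j$ of $V\setminus S$. Call $S$ {\em good} if it hides at least $2\pi_j|V|$ vertices of $V$. Then at least a fraction $\pi_j$ of these sets $S$ are good.

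For the last stage in classes (a) and (b) we use {\em pairs} $(S,A)$ of disjoint sets with $|S|=k_{s-1}$ and $|A|=\psi$. A pair is {\em good} if $S$ hides every vertex of $A$. At least a fraction $\pi_s^\psi$ of the pairs in $V$ are good. To see this, split $V$ at random into blocks of size $\psi$, dropping one vertex if necessary. Give each block the union of its columns, and apply Theorem~\ref{thm:cover} to the blocks with $D$ in place of $d$.

Call $V$ {\em $j$-large} if $|V|\ge2\pi_1\cdots\pi_jn$; the only $0$-large set is $V_0$. For $j<s$, and also for $j=s$ in class (c), a $j$-large set has at least $\sqrt n$ vertices. For every $k\le d$ it then contains at least a fraction $(\pi_1\cdots\pi_j)^k$ of the $k$-subsets of $V_0$.

\smallskip\noindent{\em The lists.} For every prefix $(t_1,\dots,t_{j+1})$ of a vector satisfying (\ref{eq:budget}), we draw a list $\cL_j=\cL_j(t_1,\dots,t_{j+1})$. All entries of all lists are independent and uniform.
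\begin{itemize}
\item For $0\le j\le s-2$, and for $j=s-1$ in class (c), $\cL_j$ consists of $\lceil m^{2\eta}/(\rho_j\pi_{j+1})\rceil$ subsets of $V_0$ of size $k_j$.
\item In classes (a) and (b), $\cL_{s-1}$ consists of $\lceil m^{2\eta}/(\rho_{s-1}\rho_s)\rceil$ pairs in $V_0$.
\item In class (c) we draw a further list $\cL_s(t_1,\dots,t_s)$. It consists of two halves, each with $\lceil m^{2\eta}/\rho_s\rceil$ subsets of $V_0$ of size $k_s$.
\end{itemize}
Fix a $j$-large set $V$, with $j<s$, and a code of length $t_{j+1}$. The probability that $\cL_j$ has no good entry inside $V$ is at most $\exp(-m^{2\eta})$. The same bound holds for the probability that a half of $\cL_s$ has no entry inside a given $s$-large set. There are $m^{o(1)}$ lists, and at most $2^{(T'+1)n}=\exp(m^{\eta+o(1)})$ choices of $V$ and of the code. So with probability $1-o(1)$ none of these failures occurs.

\smallskip\noindent{\em The hypergraph.} For every vector satisfying (\ref{eq:budget}), and every choice of one entry from each of its lists, we form the following hyperedges. Write $C=S_0\cup\dots\cup S_{s-1}$, where $S_j$ comes from $\cL_j$.
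\begin{itemize}
\item In class (a) we take $C$ and $C\cup A$.
\item In class (b) we take the two sets $C\cup\{z\}$ with $z\in A$, provided that $S_0,\dots,S_{s-1},A$ are disjoint. We add the same new vertices to all hyperedges to make their size $d$.
\item In class (c) we take $C\cup S_s$.
\end{itemize}
By (\ref{eq:rho}), for small $\eta$ the number of choices, of hyperedges and of entries is at most
$$m^{3\eta(s+1)+(1+\eta)(1+2s\eta)(1-\varepsilon/2)+o(1)}\le m.$$

In class (c), an entry meets a hyperedge formed from other entries in $B$ or more vertices with probability at most $(d^2/n)^B=o(m^{-2})$. So with probability $1-o(1)$ this never happens. For any two different choices of entries, each hyperedge then has at least $k_s-B=p$ vertices outside the other. We fix lists with all the above properties.

\smallskip\noindent{\em The adversary.} Before stage $j$, the adversary holds sets $S_0,\dots,S_{j-2}$ and a $(j-1)$-large set $V_{j-1}$. After seeing the code of stage $j$, it picks a good entry of $\cL_{j-1}(t_1,\dots,t_j)$ inside $V_{j-1}$, which defines $S_{j-1}$. It lets $V_j$ be the set of vertices of $V_{j-1}$ hidden by $S_{j-1}$. If the entry is a good set, then $V_j$ is $j$-large. The adversary responds as if the defective set were $S_0\cup\dots\cup S_{j-1}$, together with the common vertices in class (b).

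All sets chosen later lie in $V_j$, so they do not change the responses of stage $j$. In particular, the chosen sets are disjoint, and at the end all responses are consistent with $C\cup A'$ for every $A'\subseteq V_s$. In classes (a) and (b), the last entry is a pair with $A\subseteq V_s$. In class (c), two entries of $\cL_s$ lie in $V_s$. In every case, two distinct hyperedges are consistent with all responses, and the algorithm fails. \qed
\end{proof}

\section{An $s$-stage group testing algorithm for general hypergraphs}\label{sec:upper}
We assume (\ref{eq:regime}), fix $\varepsilon>0$, and let $\eta>0$ be small in terms of $s$ and $\varepsilon$. Implied constants may depend on $s$, $\varepsilon$ and $\eta$. In this section we put
$$D=(d/\psi)^{1/s},\qquad t=(1+\varepsilon)\frac{DL}{s\kappa},\qquad \lambda_k(r)=(1-\eta)\frac{\kappa t}k\,\ee^{1-r/k}.$$
Note that $t/d\to\infty$ and $t/L\to\infty$.

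The {\em random code of scale $k$} has $\lfloor t/q\rfloor$ blocks of $q=\lceil k/\ln2\rceil$ tests. In each block, every vertex independently joins one uniformly random test. This is a standard constant weight ensemble. We use it only when $k\to\infty$ and $k=O(d)$.

\begin{lemma}\label{lem:hide}
Let $A$ be a set of $o(k)$ vertices. For each $z\in A$, let $e_z$ be a set of at most $sk$ vertices with $z\notin e_z$. In the random code of scale $k$, the probability that $e_z$ hides $z$ for all $z\in A$ is eventually at most $\exp(-\sum_{z\in A}\lambda_k(|e_z|))$.
\end{lemma}
\begin{proof}
The function $-\log_2(1-2^{-u})=\sum_{i\ge1}2^{-iu}/(i\ln2)$ is log-convex. At $u=1$ it has value $1$ and derivative $-1$, so it is at least $\ee^{1-u}$. Hence $1-2^{-|e_z|/k}\le\sigma_z$, where $\sigma_z=2^{-\exp(1-|e_z|/k)}$. The numbers $\sigma_z$ are bounded away from $0$ and $1$.

Consider one block, and first place the vertices outside $A$. The fraction of tests met by $e_z\setminus A$ has mean at most $\sigma_z+o(1)$. By McDiarmid's inequality, it exceeds its mean by more than $\delta$ with probability at most $\exp(-2\delta^2q/s)$. Since $|A|=o(q)$, we can let $\delta\to0$ so slowly that the probability of some such excess is $o(\prod_z\sigma_z)$.

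Suppose there is no excess, and place the vertices of $A$ one at a time. Let $A_1$ consist of those that join the test of an earlier vertex of $A$. Let $A_2$ consist of the remaining vertices of $A$ that share a test with a vertex of $A_1$, so that $|A_2|\le|A_1|$. In the event we are bounding, every other $z\in A$ must join a test met by $e_z\setminus A$. Summing over $A_1$ and $A_2$, the probability is at most
$$\sum_{A_1,A_2}\Big(\frac{|A|}q\Big)^{\frac{|A_1|+|A_2|}2}\prod_{z\notin A_1\cup A_2}(\sigma_z+o(1))\le\prod_{z\in A}\Big(\sigma_z+o(1)+2\sqrt{|A|/q}\Big).$$
Each block thus contributes at most $\prod_z\sigma_z^{1-o(1)}$, and there are $(1-o(1))t\ln2/k$ independent blocks. \qed
\end{proof}

The algorithm maintains a family $F$ of candidates and a set $K$ of vertices to be tested individually. We call $(F,K,\Lambda,\lambda)$, with $\lambda\ge0$, a {\em state} if
$$\sum_{e\in F}\exp(\lambda|e\setminus K|)\le\ee^\Lambda .$$

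\begin{lemma}\label{lem:stage}
Let $(F,K,\Lambda,\lambda)$ be a state with $\Lambda=\Theta(L)$ and $|e\setminus K|\le sk$ for all $e\in F$. There is a code of length at most $t$ on the vertices outside $K$ with the following property. Let $F'\subseteq F$ be any nonempty family of hyperedges with equal responses, and let $r=\min_{e\in F'}|e\setminus K|$. Then there is $K'\supseteq K$ with $|K'\setminus K|=O(d)$ such that $(F',K',\Lambda',\lambda')$ is a state, where
$$\Lambda'=(1+\eta)\Lambda-\lambda r,\qquad\lambda'=\lambda_k(r).$$
\end{lemma}
\begin{proof}
Use the random code of scale $k$, and let $R=\lceil2/\eta\rceil$. For $e_0\in F$, put $r=|e_0\setminus K|$ and define $\Lambda'$ and $\lambda'$ as above. Put $b=\lfloor\Lambda'/\lambda'\rfloor+1$, which is $o(k)$ because $t/L\to\infty$. The family $F_r=\{e\in F:|e\setminus K|\ge r\}$ has at most $\ee^{\Lambda-\lambda r}$ members.

For $e_1,\dots,e_R\in F_r$, let
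$$b_i=\min\{b,\ |e_i\setminus(K\cup e_0\cup\dots\cup e_{i-1})|\},$$
and give the sequence $(e_0,\dots,e_R)$ the weight $\prod_{i=1}^R\exp(\lambda'b_i-\Lambda')$. The sequence {\em survives} if $e_0\setminus K$ hides all vertices of $e_1\cup\dots\cup e_R$ outside $K\cup e_0$. By Lemma~\ref{lem:hide}, this has probability at most $\exp(-\lambda'\sum_ib_i)$. The expected total weight of the surviving sequences is therefore at most $\ee^\Lambda\ee^{-R\eta\Lambda}<1$. Fix a code for which this total is less than $1$.

Given $F'$, let $e_0\in F'$ attain $r$. Then $F'\subseteq F_r$, and every sequence in $F'$ that starts with $e_0$ survives. Suppose that, for all $i\le R$ and all $e_1,\dots,e_{i-1}\in F'$, we had $\sum_{e_i\in F'}\exp(\lambda'b_i-\Lambda')>1$. Summing over $e_R,\dots,e_1$ in turn would give total weight more than $1$. So one of these sums is at most $1$, and we put $K'=K\cup e_0\cup\dots\cup e_{i-1}$. Since $\lambda'b>\Lambda'$, no term of that sum has $b_i=b$. The sum is thus exactly the one required of a state. \qed
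\end{proof}

\begin{theorem}\label{thm:upper}
Assume (\ref{eq:regime}). For each of the classes (a), (b) and (c),
$$T_s\le(1+o(1))\Big(\frac d\psi\Big)^{1/s}\frac{\ln m}{\ln^22}.$$
\end{theorem}
\begin{proof}
Each stage tests individually the vertices of the current $K$ that have not yet been so tested, and applies a code to the vertices outside $K$. When $i\ge1$ stages remain after at least one has been performed, the state will satisfy
\begin{equation}\label{eq:inv}
\Big(\frac\Lambda{i+1}\Big)^{i+1}\le\gamma_i\,\psi\lambda(\kappa t)^i ,
\end{equation}
where
$$\gamma_{s-1}=\frac{(1+\eta)^s}{(1-\eta)(1+\varepsilon)^s},\qquad\gamma_{i-1}=\frac{\ee^{(i+1)\eta}}{1-\eta}\,\gamma_i .$$
For small $\eta$ we have $\gamma_1\le(1-\eta)/(1+\eta)$.

\smallskip\noindent{\em The first stage.} Apply Lemma~\ref{lem:stage} to $(E,\emptyset,L,0)$ with $k=d$. Since $r\le d$, we obtain a state with $\Lambda=(1+\eta)L$ and, after decreasing $\lambda$ if necessary, $\lambda=(1-\eta)\kappa t/d$. It satisfies (\ref{eq:inv}) with $i=s-1$.

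\smallskip\noindent{\em The intermediate stages.} When $i$ stages remain, we use the scale
$$k=\frac{\Lambda}{(i+1)\lambda}.$$
All candidates have $|e\setminus K|\le\Lambda/\lambda=(i+1)k\le sk$. For $i\ge2$, apply Lemma~\ref{lem:stage} and put $u=r/k$. Then $\Lambda'=\frac\Lambda{i+1}\big((i+1)(1+\eta)-u\big)$, and by (\ref{eq:inv}),
$$\Big(\frac{\Lambda'}i\Big)^i\le\Big(\frac\Lambda{i+1}\Big)^i\ee^{1-u+(i+1)\eta}\le\frac{\gamma_i\psi(\kappa t)^i}k\,\ee^{1-u+(i+1)\eta}=\gamma_{i-1}\psi\lambda'(\kappa t)^{i-1}.$$
So (\ref{eq:inv}) is maintained.

We also have $\eta\Lambda\le\Lambda'\le2\Lambda$ and $\lambda'=\Theta(t/k)$. By induction, $\Lambda=\Theta(L)$ throughout, and the scale of stage $j$ is $\Theta(d/D^{j-1})$. Every scale is therefore $O(d)$ and $\Omega(\psi D)$. In particular $k\to\infty$ and $\psi=o(k)$, as the lemmas require.

\smallskip\noindent{\em The last stage.} Now $i=1$ and $k=\Lambda/(2\lambda)$. For $r=uk$ with $0\le u\le2$, inequality (\ref{eq:inv}) and $\ee^{1-u}\ge2-u$ give
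$$\psi\lambda_k(r)\ge(1+\eta)\frac\Lambda2\,\ee^{1-u}\ge\Lambda-\lambda r+\frac{\eta\Lambda}6 .$$
Writing $\pi_e=\exp(-\lambda_k(|e\setminus K|))$, we obtain
\begin{equation}\label{eq:load}
\sum_{e\in F}\pi_e^\psi\le\ee^{-\eta\Lambda/6}=m^{-\Omega(1)}.
\end{equation}
We use the random code of scale $k$. Only pairs $e,e'\in F$ that agree on $K$ still have to be separated.

In class (c), such a pair has equal responses only if $p$ given vertices of $e'\setminus e$ are hidden by $e\setminus K$, and $p$ given vertices of $e\setminus e'$ are hidden by $e'\setminus K$. By Lemma~\ref{lem:hide}, this has probability at most $\pi_e^p\pi_{e'}^p$. By (\ref{eq:load}), with probability $1-o(1)$ all pairs are separated. In class (b), the same argument separates all pairs with $|e\setminus e'|\ge2$.

For the remaining pairs we define bad events, each with a {\em support} and a {\em weight}.
\begin{itemize}
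\item In class (a), for $e\in F$ and $z\notin K\cup e$, the event is that $e\setminus K$ hides $z$. Its support is $\{z\}$ and its weight is $\pi_e$.
\item In class (b), for $e,e'\in F$ that agree on $K$ and have $|e\setminus e'|=1$, the event is that they have equal responses. Its support is $e\triangle e'$ and its weight is $\pi_e\pi_{e'}=\pi_e^2$.
\end{itemize}
By Lemma~\ref{lem:hide}, a bounded number of events with disjoint supports all occur with probability at most the product of their weights. In class (b), a pair with $z\in e'\setminus e$ is determined by $z$, $e$ and one vertex of $e$. So in both classes, by (\ref{eq:load}), the events whose support contains a given vertex have total weight at most $d\,\ee^{-\eta\Lambda/6}$.

We finish with a disjointness argument in the style of \cite{et}. Let $V^*$ be the union of a maximal family of disjoint supports of events that occur. If some hyperedge has $2R$ vertices in $V^*$, then $R$ of its vertices lie in $R$ disjoint supports of occurring events. This has probability at most $m(d^2\ee^{-\eta\Lambda/6})^R$, which is $o(1)$ for a large constant $R$. Fix a code for which it does not happen and, in class (b), the pairs with $|e\setminus e'|\ge2$ are separated.

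Add to the last stage a superimposed code on $V^*$ that identifies every subset of size at most $2R$. Since $|V^*|\le dm$, this takes $O(L)$ tests (see \cite{drr}). If two candidates are separated neither by $K$ nor by the random code, then their symmetric difference contains the support of an occurring event. By maximality they differ on $V^*$, so the added tests separate them.

Altogether the algorithm uses at most $st+O(d+L)=(1+\varepsilon+o(1))DL/\kappa$ tests. Since $\varepsilon$ is arbitrary, the theorem follows. \qed
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together give the following corollary.

\begin{corollary}\label{cor:sharp}
Assume (\ref{eq:regime}). Then $T_s=(1+o(1))(d/\psi)^{1/s}\ln m/\ln^22$ for arbitrary hypergraphs, for $d$-uniform hypergraphs, and for class (c) if $p\to\infty$. For class (c) with bounded $p$, $T_s=\Theta(d^{1/s}\log m)$.
\end{corollary}

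\begin{corollary}
Fix $s\ge2$. For all $m>d\ge1$, the worst-case number of tests of $s$-stage algorithms on arbitrary hypergraphs is $\Theta(d^{1/s}\log m+d)$.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:sharp}, there is a constant $C$ such that the claim holds when $d\ge C$ and $d^{1/s}L\ge Cd$. If $d\ge C$ and $d^{1/s}L<Cd$, then $T_s=O(d)$ because $T_s$ is nondecreasing in $m$. In this case the $d$-subsets of a $(d+1)$-set require $\Omega(d)$ tests \cite{gls}. If $d<C$, then $T_s=\Theta(\log m)$ by the information theoretic bound and the non-adaptive $O(d\log m)$ bound of \cite{gls}. \qed
\end{proof}

\end{document}
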